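\documentclass{article}
\usepackage{amsthm, amsmath, amsfonts, amssymb, bbm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, left=2cm, right=2cm, top=2cm, bottom=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{ex}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\eps}{\varepsilon}

\title{Exact Balance for Stepwise Multiple Tests by Conditioning,\\ and Its Price in Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
A multiple test is balanced if all true null hypotheses are rejected with the same probability. Single-step tests based on the joint null distribution have this property, but their more powerful step-down versions do not. We show that, for $L$ normal test statistics, the type I errors of two true hypotheses can differ by a power of $L$, and we study when balance and stepwise gains can be combined.

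If only the joint null distribution is known, they cannot. Under mild regularity conditions, a monotone test of three or more hypotheses that is balanced for all alternatives is a single-step test or takes the same decision for all hypotheses.

If each null hypothesis has a sufficient statistic given which its p-value is uniform, as in normal linear models, an explicit construction makes any multiple test exactly balanced at every distribution in the model. It works in finite samples and only withdraws rejections. For Gaussian Wald tests with known covariance matrix, it yields a balanced test with strong control of the family-wise error rate that is strictly more powerful than the single-step test at every parameter, unless one hypothesis implies all others.

For two-sided $z$-tests, we find the price of balancing the step-down test. Up to lower-order terms and for all correlations, a hypothesis can be dropped from the multiplicity adjustment once its statistic exceeds $1+\sqrt2$ times the critical value. Among balanced tests contained in the step-down test, no smaller factor is possible.

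\section{Introduction}\label{sec:Intro}
When several hypotheses are tested at once, control of the family-wise error rate (FWER) limits the total risk of a false rejection. It does not say how this risk is shared. If the hypotheses are equally important, it is natural to require that all true ones are rejected with the same probability. This property is called balance. It goes back to Beran \cite{beran1988} for simultaneous confidence sets, and it motivates the use of the smallest p-value in place of the largest statistic \cite{westfall1993}. Munko \cite{munko2026} recently gave a general theory of asymptotically balanced single-step tests, based on a consistent approximation of the joint null distribution.

Single-step tests keep adjusting for hypotheses that are clearly false. Step-down and closed tests remove such hypotheses from the adjustment and thereby gain power \cite{holm1979,marcus1976,romano2005}. One can use balanced critical values in each step \cite{romano2010}. However, the final decisions are then in general no longer balanced, as noted in Remark~3 of \cite{munko2026}. So far, one has had to choose between the two properties.

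In this paper, we examine whether this choice is necessary. We require balance at every distribution in the model. In particular, we include moderate effects, for which it is uncertain which hypotheses will be removed. The answer depends on what is known about the model.

Suppose first that only the joint null distribution is known, and that it has a positive density. Consider monotone tests of at least three hypotheses that never reject at p-values close to one. We prove that such a test can be balanced only if it is a single-step test or takes the same decision for all hypotheses (Theorem~\ref{thm:rigid}).

Suppose instead that each null hypothesis has a sufficient statistic given which its p-value is uniform. Then every multiple test can be made exactly balanced by withdrawing some of its rejections (Theorem~\ref{thm:main}). For Gaussian Wald tests of arbitrary ranks with known covariance matrix, we bound the number of hypotheses, or the size of the statistics, for which the stepwise gain is lost (Theorem~\ref{thm:wald}).

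For two-sided $z$-tests, the loss can be determined to first order (Theorem~\ref{thm:price}). The threshold at which hypotheses are removed from the adjustment has to be raised by $\sqrt2$ critical values in the worst case, and by $2\rho$ critical values if the absolute correlations are at most $\rho\le 1/2$. Our construction attains both constants, and no other way of withdrawing rejections improves them. For $\rho<1/2$, the loss can be recovered, up to lower-order terms, by starting from a test that removes hypotheses earlier (Corollary~\ref{cor:free}).

The closest method to ours is the conditional calibration of Fithian and Lei \cite{fithian2022} for the false discovery rate, see Remark~\ref{rem:FL}. Optimality theory for monotone multiple tests \cite{lehmann2005opt,li2026} concerns power and regret. We are not aware of earlier results on exact balance for stepwise tests outside of symmetric problems.

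Section~\ref{sec:Setup} introduces the setup. Section~\ref{sec:Construction} contains the impossibility result and the construction, whose properties are stated in Section~\ref{sec:Main}. Estimated covariance matrices are treated in Section~\ref{sec:Estimated}, and Section~\ref{sec:Discussion} discusses limitations. All proofs are in Appendix~\ref{sec:Proofs}.

\section{General multiple testing setup}\label{sec:Setup}
The data $X$ have a distribution $P\in\mathcal P$. For $\ell\in[L]:=\{1,\ldots,L\}$, we test $\mathcal H_{0,\ell}:P\in\mathcal P_\ell$ with a p-value $p_\ell=p_\ell(X)\in(0,1]$. The set of true hypotheses is $\T=\{\ell: P\in\mathcal P_\ell\}$. A multiple test is a vector $\varphi=(\varphi_1,\ldots,\varphi_L)$ of $\{0,1\}$-valued statistics, and all maps are measurable. We say that $\varphi$ is \emph{contained} in $\psi$ if $\varphi_\ell\le\psi_\ell$ for all $\ell$. The test controls the FWER in the strong sense at level $\alpha\in(0,1)$ if $P(\exists\ell\in\T:\varphi_\ell=1)\le\alpha$ for all $P\in\mathcal P$.

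\begin{defi}[Balance]
A multiple test $\varphi$ is balanced if $\E_P\varphi_\ell=\E_P\varphi_j$ for all $\ell,j\in[L]$ and all $P\in\mathcal P_\ell\cap\mathcal P_j$.
\end{defi}

The common value may depend on $P$. This is unavoidable if the local level is to increase when fewer hypotheses are true. The following assumption is the exact counterpart of Assumption~1 in \cite{munko2026}, written in terms of p-values.

\begin{ass}[Joint null distribution]\label{ass:null}
There is a random vector $(U_1,\ldots,U_L)$ with known distribution and uniform marginals such that $(p_\ell)_{\ell\in\T}$ is distributed as $(U_\ell)_{\ell\in\T}$ for every $P\in\mathcal P$.
\end{ass}

For a nonempty set $A\subset[L]$, let
$$\FWER_A(\zeta):=P\Big(\min_{i\in A}U_i\le\zeta\Big),\qquad \beta_A:=\max\{\zeta\in[0,1]\mid \FWER_A(\zeta)\le\alpha\},$$
and let $\beta_\emptyset:=\alpha$. The function $\FWER_A$ is continuous. The levels $\beta_A$ lie in $[\alpha/L,\alpha]$ and do not increase when $A$ grows. The \emph{single-step test} rejects $\mathcal H_{0,\ell}$ if $p_\ell\le\beta_*:=\beta_{[L]}$. It is balanced, and it is the test of \cite{munko2026} for a known null distribution.

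For an integer $r\ge0$, define
\begin{align}\label{eq:betahat}
\widehat\beta^{(r)}:=\min\{\beta_A\mid A\subset[L],\ p_i>\beta_A\text{ for all but at most $r$ indices }i\in A\}.
\end{align}
The \emph{step-down test} rejects $\mathcal H_{0,\ell}$ if $p_\ell\le\widehat\beta^{(0)}$. Equivalently, it rejects if $\min_{i\in A}p_i\le\beta_A$ for all $A\ni\ell$, so it is the closed test in Remark~3 of \cite{munko2026}. It contains the single-step test. It also controls the FWER, since no true hypothesis is rejected when $\min_{i\in\T}p_i>\beta_\T$. The level $\widehat\beta^{(r)}$ results if $r$ additional hypotheses, chosen in the least favourable way, are kept in the adjustment in each step.

\begin{ex}[Wald tests]\label{ex:wald}
Let $X\sim\mathcal N_d(\theta,\Sigma)$ with $\theta\in\R^d$ and known positive definite $\Sigma$. Consider $\mathcal H_{0,\ell}:C_\ell\theta=0$ for matrices $C_\ell$ of full row rank $k_\ell\ge1$. The p-value $p_\ell$ is the upper tail probability of the $\chi_{k_\ell}$ distribution at
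$$W_\ell=\|(C_\ell\Sigma C_\ell^\top)^{-1/2}C_\ell X\|.$$
Assumption~\ref{ass:null} holds. The ranks may differ, and the hypotheses may be logically related, as for all pairwise comparisons.

After replacing $X$ by $\Sigma^{-1/2}X$, we may assume that $\Sigma=I$ and $W_\ell=\|\Pi_\ell X\|$, where $\Pi_\ell$ is the orthogonal projection onto a subspace $V_\ell$. If all ranks are one, we speak of $z$-tests. In this case, $W_\ell=|X_\ell|$, where we write $x_\ell:=\langle v_\ell,x\rangle$ for a unit vector $v_\ell\in V_\ell$. The correlations are $\langle v_\ell,v_j\rangle$.
\end{ex}

\section{Construction of balanced tests}\label{sec:Construction}
\textbf{The null distribution is not enough}
Assumption~\ref{ass:null} says nothing about the p-values of false hypotheses. A test whose balance follows from this assumption alone must be balanced however these p-values behave. Our first result describes the monotone tests of this kind.

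\begin{theorem}\label{thm:rigid}
Let $L\ge3$ and let $(U_1,\ldots,U_L)$ have a positive density on $(0,1)^L$. Let $\varphi_1,\ldots,\varphi_L:(0,1]^L\to\{0,1\}$ be non-increasing in each argument. Assume that, for some $\lambda<1$, we have $\varphi_\ell(p)=0$ whenever $p_\ell>\lambda$.

Suppose that $\E\varphi_\ell(p)=\E\varphi_j(p)$ for all $\ell\ne j$ and all random vectors $p$ such that $(p_\ell,p_j)$ is distributed as $(U_\ell,U_j)$. Then one of the following holds Lebesgue-almost everywhere:
\begin{enumerate}
\item[(1)] $\varphi_1=\ldots=\varphi_L$;
\item[(2)] $\varphi_\ell(p)=\one\{p_\ell\le\beta\}$ for all $\ell$, with a constant $\beta>0$.
\end{enumerate}
\end{theorem}

In case (2), FWER control under the global null hypothesis forces $\beta\le\beta_*$. Thus, apart from the tests in (1), the single-step test of \cite{munko2026} contains every balanced level-$\alpha$ test in this class, up to null sets. The conclusion does not rest on extreme alternatives. The balance condition is linear in the law of $p$, so it suffices to impose it, for each pair, on arbitrarily small contaminations of one such law by the others.

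\textbf{Conditioning}
The step-down test uses the same level for all hypotheses. It is unbalanced because this level is random and depends on different p-values in different ways. To correct for this, we need to know how the other statistics move with $p_\ell$, also when their hypotheses are false.

\begin{ass}[Conditional null distributions]\label{ass:cond}
For each $\ell\in[L]$, there are a statistic $S_\ell$ and a known Markov kernel $K_\ell$ with the following properties. The measure $K_\ell(x,\cdot)$ depends on $x$ only through $S_\ell(x)$ and is concentrated on $\{y: S_\ell(y)=S_\ell(x)\}$. It is a conditional distribution of $X$ given $S_\ell$ under every $P\in\mathcal P_\ell$. Moreover, $p_\ell$ is uniformly distributed under $K_\ell(x,\cdot)$ for every $x$.
\end{ass}

We write $K_\ell f(x):=\int f(y)\,K_\ell(x,\mathrm dy)$.

\addtocounter{ex}{-1}
\begin{ex}[continued]
For $\Sigma=I$, take $S_\ell(x)=x-\Pi_\ell x$, and let $K_\ell(x,\cdot)$ be the law of $x-\Pi_\ell x+\Pi_\ell Z$ with $Z\sim\mathcal N_d(0,I)$.
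\end{ex}

\begin{ex}[Unknown variance]
Consider linear hypotheses in a normal linear model with unknown error variance, tested by $F$-tests or two-sided $t$-tests. Let $S_\ell$ consist of the fitted values and the residual norm under $\mathcal H_{0,\ell}$. The kernel $K_\ell$ gives the residual vector a uniformly distributed direction in the residual space. Both assumptions hold. This covers Dunnett-type and Tukey-type comparisons with unequal sample sizes.
\end{ex}

\textbf{A common level for all hypotheses}
Let $b$ be any statistic with values in $[0,1]$. If the $\ell$th test has conditional level $K_\ell b$, then its type I error is $\E_Pb$, which does not depend on $\ell$. We choose $b$ such that $K_\ell b$ never exceeds the conditional level of a given test $\psi$. The level $K_\ell b$ can then be reached by withdrawing the least significant rejections of $\psi_\ell$.

\begin{defi}[Balanced version]\label{def:bal}
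Let Assumption~\ref{ass:cond} hold and let $\psi$ be a multiple test. Let $e:(0,1]\to[0,\infty)$ be a weight function with $\int_0^1e(t)\,\mathrm dt\le1$. Define
\begin{align*}
u_j:=K_j\psi_j,\qquad b:=\min\Big\{1,\ \min_{j\in[L]}u_j\,e(p_j)\Big\},\qquad
G_\ell(x):=\int\psi_\ell(y)\,\one\{p_\ell(y)\le p_\ell(x)\}\,K_\ell(x,\mathrm dy).
\end{align*}
The balanced version of $\psi$ is the multiple test
$$\varphi_\ell:=\psi_\ell\,\one\{G_\ell\le K_\ell b\},\qquad \ell\in[L].$$
\end{defi}

The choice $e\equiv1$ needs no tuning. A weight that is large near zero prevents clearly false hypotheses from attaining the minimum in $b$.

\section{Main results}\label{sec:Main}
The construction works for every input test, every $L$, and every dependence structure.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:cond} hold and let $\varphi$ be the balanced version of a multiple test $\psi$.
\begin{enumerate}
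\item[(1)] We have $\E_P\varphi_\ell=\E_Pb$ for all $\ell\in[L]$ and all $P\in\mathcal P_\ell$. In particular, $\varphi$ is balanced.
\item[(2)] The test $\varphi$ is contained in $\psi$. Hence it controls the FWER in the strong sense if $\psi$ does.
\item[(3)] If $\psi_\ell=1$ and $p_\ell\le K_\ell b$, then $\varphi_\ell=1$.
\item[(4)] If $\psi_j\ge\one\{p_j\le\beta\}$ for all $j$ and some $\beta\in[0,1]$, then $\varphi_\ell\ge\one\{p_\ell\le\beta\inf e\}$ for all $\ell$.
\end{enumerate}
\end{theorem}

By (2), bounds on the $k$-FWER and on the expected number of false rejections are preserved as well.

\begin{rem}[Comparison with \cite{fithian2022}]\label{rem:FL}
Conditioning on a sufficient statistic is the classical way to obtain similar tests \cite[Chapter~4]{lehmann2005}. Fithian and Lei \cite{fithian2022} use one such statistic per hypothesis, essentially as in Assumption~\ref{ass:cond}. They calibrate each test separately, so that its conditional contribution to the false discovery rate is at most $\alpha/L$. Balance instead requires equalities between different hypotheses, at a value that depends on the unknown $P$. The common statistic $b$ provides these equalities. Decreasing weights $e$ are the p-to-e calibrators of \cite{vovk2021}.
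\end{rem}

Next, we show how much of the step-down gain survives for Wald tests.

\begin{theorem}\label{thm:wald}
In Example~\ref{ex:wald}, let $\varphi$ be the balanced version of the step-down test.
\begin{enumerate}
\item[(1)] For $e\equiv1$, the test $\varphi$ contains the single-step test. If no $\mathcal H_{0,j}$ implies all other hypotheses, then
$$P_\theta(\varphi_\ell=1)>P_\theta(p_\ell\le\beta_*)\quad\text{for all }\theta\in\R^d\text{ and all }\ell\in[L].$$
\item[(2)] Let $m:=\max_j\#\{i: C_i\Sigma C_j^\top\ne0\}$. For $e\equiv1$, the test $\varphi$ rejects every hypothesis with $p_\ell\le\widehat\beta^{(2m)}$.
\item[(3)] Let $\eps\in(0,1/2)$ and $e(t)=1-\eps+\eps/(2\sqrt t)$. Let $q$ be the largest of the $(1-(\eps\beta_*/2)^2)$-quantiles of the distributions $\chi_{k_j}$, and let $A:=\{i: W_i<5q\}$. Then $\varphi$ rejects every hypothesis with $p_\ell\le(1-2\eps)\beta_A$.
\end{enumerate}
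\end{theorem}

Under the condition in (1), the single-step test is therefore inadmissible among exactly balanced tests, in contrast to Theorem~\ref{thm:rigid}. Part (2) says that balance costs at most as much as adjusting for $2m$ further hypotheses. This is small for large problems with local dependence. Part (3) holds under any dependence. It shows that the level $\beta_\T$, which one would use if $\T$ were known, is attained up to the factor $1-2\eps$ when the statistics of all false hypotheses are large.

\textbf{The price of balance}
We now determine how large a statistic must be before its hypothesis can be removed from the adjustment. Consider $z$-tests, write $\Pb=1-\Phi$ for the standard normal tail, and define the critical values $c_A>0$ by $2\Pb(c_A)=\beta_A$. For $\kappa,\tau\ge0$, let
\begin{align}\label{eq:chat}
\widehat c_{\kappa,\tau}:=\max\{c_A\mid A\subset[L],\ |X_i|<\kappa c_A+\tau\text{ for all }i\in A\},\qquad \psi^{\kappa,\tau}_\ell:=\one\{|X_\ell|\ge\widehat c_{\kappa,\tau}\}.
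\end{align}
This test starts with $A=[L]$ and repeatedly removes all $i$ with $|X_i|\ge\kappa c_A+\tau$. It then uses the critical value of the remaining set. The step-down test is $\psi^{1,0}$. Let $\widehat c^{\,+}_{\kappa,\tau}$ be defined as in \eqref{eq:chat}, except that two indices of $A$ may violate the inequality.

\begin{theorem}\label{thm:price}
Consider $z$-tests. Fix $\alpha\in(0,1)$ and $\kappa,\tau\ge0$ with $\kappa+\tau>0$.
\begin{enumerate}
\item[(1)] Let $\eps\in(0,1/2]$ and $z:=\sqrt{2\log(4/\eps)}$. Let $\varphi$ be the balanced version of $\psi^{\kappa,\tau}$ for the weight
\begin{align}\label{eq:weight}
e(2\Pb(t)):=\begin{cases}1-\eps/2,&0\le t\le z,\\ 1/\Pb(t-z),&t>z.\end{cases}
\end{align}
For every $L$ and all correlations, $\varphi$ rejects every hypothesis with
$$p_\ell\le\tfrac12(1-\eps)\cdot2\Pb\big(\widehat c^{\,+}_{\kappa+\sqrt2,\,\tau+4z}\big).$$
If all correlations between different statistics are at most $\rho$ in absolute value, then $\varphi$ also rejects every hypothesis with
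$$p_\ell\le(1-\eps)\cdot2\Pb\big(\widehat c^{\,+}_{\kappa+2\rho,\,\tau+4z}\big).$$

\item[(2)] Let $0\le\kappa'<\kappa+\sqrt2$, $\tau'\ge0$, and $\omega\in(0,1]$. There are $\delta>0$ and a sequence of problems with $L\to\infty$, each with a parameter $\theta$ at which $\mathcal H_{0,1}$ and $\mathcal H_{0,2}$ are true, such that the following holds. Every test $\varphi$ that is contained in $\psi^{\kappa,\tau}$ and rejects all hypotheses with $p_\ell\le\omega\cdot2\Pb(\widehat c^{\,+}_{\kappa',\tau'})$ satisfies
$$\E_\theta\varphi_1\ge L^\delta\,\E_\theta\varphi_2>0.$$
If $\kappa'<\kappa+2\rho$ for some $\rho\in(0,1/2]$, the problems can be chosen with absolute correlations at most $\rho$.
\end{enumerate}
\end{theorem}

For large critical values, the additive term $4z$ and constant factors in the local level are of lower order. For the step-down test, the optimal removal factor is therefore $1+\sqrt2$ under arbitrary correlations, and $1+2\rho$ under correlations bounded by $\rho\le1/2$. Below these factors, even balance up to a constant fails.

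Part (2) also applies to $\varphi=\psi^{1,0}$ itself, with $\kappa'=1$, $\tau'=0$, and $\omega=1$. Hence, for every fixed bound $\rho>0$, the type I errors of the step-down test can differ by a power of $L$.

\textbf{Recovering the loss}
The price in Theorem~\ref{thm:price} is added to the factor $\kappa$ of the input test, so it pays to start from $\kappa=0$. The next lemma shows that this is almost free. Hypotheses with p-values below a fixed small number can be removed from the adjustment, whatever the value of $L$.

\begin{lem}\label{lem:drop}
Let Assumption~\ref{ass:null} hold, let $\alpha',\lambda\in(0,1)$, and compute the levels $\beta_A$ with $\alpha'$ in place of $\alpha$. Let $\widehat A:=\{i: p_i>\lambda\}$. The test that rejects $\mathcal H_{0,\ell}$ if $p_\ell\le\beta_{\widehat A}$ has FWER at most $(\sqrt{\alpha'}+\sqrt\lambda)^2$ for every $P\in\mathcal P$.
\end{lem}

This test is a version of the plug-in Bonferroni test \cite{schweder1982,finner2009} that uses the joint distribution. The proof is based on Markov's inequality, which is also used for adaptive tests under arbitrary dependence in \cite{blanchard2009}.

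\begin{cor}\label{cor:free}
Consider $z$-tests. Let $0<\alpha'<\alpha$, define $\tau$ by $2\Pb(\tau)=(\sqrt\alpha-\sqrt{\alpha'})^2$, and compute all $\beta_A$ and $c_A$ at level $\alpha'$. Let $\varphi$ be the balanced version of $\psi^{0,\tau}$ for the weight \eqref{eq:weight}. Then $\varphi$ is balanced and controls the FWER in the strong sense at level $\alpha$. If the absolute correlations are at most $\rho<1/2$, it rejects every hypothesis with
$$p_\ell\le(1-\eps)\min\Big\{\widehat\beta^{(2)},\ 2\Pb\Big(\frac{\tau+4z}{1-2\rho}\Big)\Big\}.$$
\end{cor}

The second term in the minimum does not depend on $L$. Whenever the step-down level is below this constant, the balanced test thus makes all step-down rejections, up to arbitrarily small changes of the levels and two additional hypotheses in the adjustment. For many-to-one comparisons of independent normal means with known variances, $\rho<1/2$ holds if the control mean has a smaller variance than each treatment mean.

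\section{Estimated covariance matrices}\label{sec:Estimated}
In many applications, Example~\ref{ex:wald} holds only in the limit. Typically, $X_n=\sqrt n\,\widehat\mu_n$ and $\theta_n=\sqrt n\,\mu_n$ for an estimator $\widehat\mu_n$ of an estimand $\mu_n$. The plug-in test is then asymptotically balanced along arbitrary parameter sequences, including fixed alternatives, local alternatives, and mixtures of both.

\begin{theorem}\label{thm:asym}
Fix $d$, $L$, and the matrices $C_\ell$ of Example~\ref{ex:wald}. Let $\T\subset[L]$ be nonempty and let $\theta_n$ be any sequence with $C_\ell\theta_n=0$ for all $\ell\in\T$. Assume that $X_n-\theta_n\xrightarrow{d}\mathcal N_d(0,\Sigma)$ and $\widehat\Sigma_n\xrightarrow{P}\Sigma$, where all matrices $\widehat\Sigma_n$ and $\Sigma$ are positive definite. Let $(\varphi_{1,n},\ldots,\varphi_{L,n})$ be the test of Theorem~\ref{thm:wald}(3), computed from $(X_n,\widehat\Sigma_n)$. Then
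$$\limsup_{n\to\infty}P(\exists\ell\in\T:\varphi_{\ell,n}=1)\le\alpha\qquad\text{and}\qquad\max_{\ell,j\in\T}|\E\varphi_{\ell,n}-\E\varphi_{j,n}|\to0.$$
If $\|C_j\theta_n\|\to\infty$ for all $j\notin\T$, then also $\liminf_{n\to\infty}\E\varphi_{\ell,n}\ge(1-\eps)\beta_\T$ for all $\ell\in\T$.
\end{theorem}

For comparison, the limiting local level of the single-step test is $\beta_{[L]}$, however many hypotheses are false.

\section{Discussion}\label{sec:Discussion}
For the monotone tests of Theorem~\ref{thm:rigid}, the joint null distribution alone does not allow stepwise gains without a loss of balance. Conditional null distributions remove this obstacle. They make exact balance available for every multiple test, and for two-sided $z$-tests the construction loses the least possible amount to first order in the worst case.

Several limitations remain. The balanced version uses the data beyond the p-values, and it need not be monotone in them or respect their order. It involves nested conditional expectations, and we have not studied their numerical approximation.

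The lower bound in Theorem~\ref{thm:price} concerns tests contained in the input test, and Corollary~\ref{cor:free} shows that this restriction matters. For a fixed correlation bound $\rho\in(1/2,1)$, we have not determined the optimal constant. Finally, the additive constants in Theorem~\ref{thm:price} and Corollary~\ref{cor:free} are not optimized, so these two results describe problems with very many hypotheses. The gain for small $L$ should be assessed by simulation.

\appendix
\section{Proofs}\label{sec:Proofs}
We call a set $A$ \emph{feasible} for one of the quantities in \eqref{eq:betahat} and \eqref{eq:chat} if it satisfies the constraint in the corresponding minimum or maximum.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:rigid}}
Fix $\ell\ne j$. Let $d_{\ell j}(p_\ell,p_j)$ be the value of $\varphi_\ell-\varphi_j$ when all other arguments equal one. Take $y\in(0,1]^{L-2}$ and a Borel set $B\subset(0,1]^2$. Let $(p_\ell,p_j)=(U_\ell,U_j)$, and let the other p-values equal $y$ if $(U_\ell,U_j)\in B$ and equal one otherwise. Subtracting the balance condition for $B=\emptyset$ from that for $B$ gives
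$$\E\Big[\big((\varphi_\ell-\varphi_j)(U_\ell,U_j,y)-d_{\ell j}(U_\ell,U_j)\big)\,\one\{(U_\ell,U_j)\in B\}\Big]=0.$$
The set $B$ is arbitrary and $(U_\ell,U_j)$ has a positive density. By Fubini's theorem,
\begin{align}\label{eq:diff}
\varphi_\ell(p)-\varphi_j(p)=d_{\ell j}(p_\ell,p_j)\quad\text{for almost all }p.
\end{align}

Let $\ell,j,k$ be distinct. By \eqref{eq:diff}, we have $\varphi_\ell(p)=d_{\ell j}(p_\ell,p_j)$ almost everywhere on $\{p_j>\lambda\}$. Hence $d_{\ell j}(p_\ell,p_j)=d_{\ell k}(p_\ell,p_k)$ almost everywhere on $\{p_j>\lambda,\,p_k>\lambda\}$, and both sides are a function of $p_\ell$ alone there. So there is a function $f_\ell$ such that $\varphi_\ell(p)=f_\ell(p_\ell)$ almost everywhere on $\{p_j>\lambda\}$, for every $j\ne\ell$. By monotonicity, we can take $f_\ell(t)=\one\{t\le t_\ell\}$ with $0\le t_\ell\le\lambda$.

Evaluating \eqref{eq:diff} on $\{p_k>\lambda\}$ gives $d_{\ell j}(p_\ell,p_j)=f_\ell(p_\ell)-f_j(p_j)$ almost everywhere. Since $\E\, d_{\ell j}(U_\ell,U_j)=0$, all $t_\ell$ have the same value $\beta$. Thus
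$$\varphi_\ell(p)-\varphi_j(p)=\one\{p_\ell\le\beta\}-\one\{p_j\le\beta\}\quad\text{for almost all $p$ and all }\ell,j.$$
If $\beta=0$, this is (1).

Let $\beta>0$. Since the tests take values in $\{0,1\}$, the last display gives (2) at almost every $p$ with coordinates on both sides of $\beta$. Suppose that all coordinates exceed $\beta$. Lowering $p_j$ below $\beta$ for some $j\ne\ell$ leads, for almost all choices, to a point with $\varphi_\ell=0$. By monotonicity, $\varphi_\ell(p)=0$. If all coordinates are at most $\beta$, raising $p_j$ above $\beta$ shows in the same way that $\varphi_\ell(p)=1$. \hfill\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}}
Fix $\ell$ and $x$, and put $K:=K_\ell(x,\cdot)$. Under $K$, the statistics $u_\ell$ and $K_\ell b$ are almost surely equal to their values at $x$. Since $b\le u_\ell\, e(p_\ell)$ and $p_\ell$ is uniform under $K$,
$$K_\ell b(x)\le u_\ell(x)\int_0^1e(t)\,\mathrm dt\le u_\ell(x).$$
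The function $g(t):=K(\psi_\ell=1,\ p_\ell\le t)$ is continuous and non-decreasing, with $g(0)=0$ and $g(1)=u_\ell(x)$. Moreover, $G_\ell=g(p_\ell)$ holds $K$-almost surely. Let $t^*$ be the largest $t\in[0,1]$ with $g(t)\le K_\ell b(x)$. Then
$$K_\ell\varphi_\ell(x)=K(\psi_\ell=1,\ p_\ell\le t^*)=g(t^*)=K_\ell b(x).$$
Integration with respect to $P\in\mathcal P_\ell$ gives (1).

Part (2) holds by definition, and (3) follows from $G_\ell\le p_\ell$. In (4), we have $u_j\ge\beta$ for all $j$, and $\inf e\le1$. Hence $b\ge\beta\inf e$ everywhere, and (3) applies. \hfill\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:wald}}
We work with $\Sigma=I$. All quantities depend on $x$ only through its projection onto $V_1+\ldots+V_L$, so we may assume that this sum is $\R^d$.

(1) The first claim is Theorem~\ref{thm:main}(4). The additional condition means that $V_j\ne\R^d$ for all $j$. Call $A$ spanning if $\sum_{i\in A}V_i=\R^d$. For spanning $A$, the set $\{x: p_i(x)>\beta_A\text{ for all }i\in A\}$ is bounded. Let $R$ be a bound for the norm on all these sets.

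If $A\neq\emptyset$ is not spanning, the set $\{x: p_i(x)>\beta_*\text{ for all }i\in A\}$ is open and unbounded. It contains the corresponding bounded set for $[L]$ and therefore has strictly larger Gaussian measure. Thus $\FWER_A(\beta_*)<\alpha$ and $\beta_A>\beta_*$. Also, $\beta_\emptyset=\beta_{\{1\}}>\beta_*$. Let $\beta'>\beta_*$ be the smallest level of a non-spanning set.

The set of all $x$ with $\|x-\Pi_jx\|>R$ for every $j$ is open and nonempty. For such $x$, every $y$ in the support of $K_j(x,\cdot)$ has $\|y\|>R$. No spanning set is feasible at $y$, so $\widehat\beta^{(0)}(y)\ge\beta'$. This gives $u_j(x)\ge\beta'$ for all $j$. Since $b\ge\beta_*$ everywhere, we obtain $\E_0\varphi_\ell=\E_0b>\beta_*$. Hence $\{\varphi_\ell=1,\ p_\ell>\beta_*\}$ has positive Lebesgue measure, and so it has positive probability under every $\theta$.

(2) Fix $x$. Draw $x'$ from $K_\ell(x,\cdot)$ and then $y$ from $K_j(x',\cdot)$. Each step changes at most $m$ p-values. A set that is feasible for $\widehat\beta^{(0)}(y)$ is therefore feasible for $\widehat\beta^{(2m)}(x)$, and so $\widehat\beta^{(0)}(y)\ge\widehat\beta^{(2m)}(x)$. It follows that $u_j(x')\ge\widehat\beta^{(2m)}(x)$ for all $j$, and thus $K_\ell b(x)\ge\widehat\beta^{(2m)}(x)$. Since also $\widehat\beta^{(0)}(x)\ge\widehat\beta^{(2m)}(x)$, Theorem~\ref{thm:main}(3) applies.

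(3) Let $\pi:=(\eps\beta_*/2)^2$. Then $\pi\le\min\{\eps,(1-\eps)\beta_*\}$, and $e(t)\ge1/\beta_*$ for $t\le\pi$. Moreover, $W_i\ge q$ implies $p_i\le\pi$. Fix $x$ with $p_\ell(x)\le(1-2\eps)\beta_A$, where $A$ is the set computed from $x$. If $\|y-x\|\le4q$, then $W_i(y)\ge q$ for all $i\notin A$. Every set that is feasible at $y$ is then a subset of $A$, so
\begin{align}\label{eq:near}
\widehat\beta^{(0)}(y)\ge\beta_A\quad\text{whenever }\|y-x\|\le4q.
\end{align}
In particular, $\psi_\ell(x)=1$. If $p_\ell(x)\le\pi$, the claim follows from Theorem~\ref{thm:main}(4). Otherwise, $W_\ell(x)<q$, and a draw $x'$ from $K_\ell(x,\cdot)$ satisfies $\|x'-x\|\le2q$ with probability at least $1-\eps$.

Fix such an $x'$ and any $j$. If $p_j(x')\le\pi$, then $u_j(x')e(p_j(x'))\ge1$, because $u_j\ge\beta_*$. Otherwise, let $y$ be in the support of $K_j(x',\cdot)$ with $p_j(y)\le\beta_A$. Either $p_j(y)\le\pi$, or $\|y-x'\|\le2q$ and \eqref{eq:near} applies. In both cases, $\psi_j(y)=1$. Thus $u_j(x')\ge\beta_A$. We conclude that $b(x')\ge(1-\eps)\beta_A$ and $K_\ell b(x)\ge(1-\eps)^2\beta_A\ge p_\ell(x)$. Theorem~\ref{thm:main}(3) completes the proof. \hfill\qed

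\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:price}(1)}
Put $\eta:=\eps/4=\exp(-z^2/2)$, and note that $z\ge2$. For $s\ge0$, we use the standard bounds
\begin{align}\label{eq:tails}
\Pb(s+z)\le\eta\,\Pb(s)\qquad\text{and}\qquad\Phi'(s)\le(s+1)\Pb(s).
\end{align}
The function \eqref{eq:weight} is a weight in the sense of Definition~\ref{def:bal}, because
$$2\int_z^\infty\frac{\Phi'(t)}{\Pb(t-z)}\,\mathrm dt\le2\eta\int_0^\infty(s+1)\exp(-sz)\,\mathrm ds=2\eta\,(z^{-1}+z^{-2})\le\eps/2.$$

Let $(\gamma,\omega)$ be $(\sqrt2,1/2)$ for the first claim and $(2\rho,1)$ for the second, where we may assume $\rho\le1$. Fix $x$ and $\ell$ that satisfy the stated inequality. Define $c\ge\widehat c^{\,+}_{\kappa+\gamma,\tau+4z}(x)$ by $p_\ell(x)=2\omega(1-\eps)\Pb(c)$. Since $\eta<\omega(1-\eps)<1$, the first bound in \eqref{eq:tails} gives $c<|x_\ell|\le c+z$. We may assume $x_\ell>0$.

\emph{Step 1: stability of the critical value.} For every $j$, we claim that
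\begin{align}\label{eq:stable}
|y_i-x_i|\le\gamma c+4z\ \text{ for all }i\notin\{\ell,j\}\qquad\Longrightarrow\qquad\widehat c_{\kappa,\tau}(y)\le c.
\end{align}
Indeed, let $c_A>c$. Then $A$ is not feasible for $\widehat c^{\,+}_{\kappa+\gamma,\tau+4z}(x)$. So it contains three indices with $|x_i|\ge(\kappa+\gamma)c_A+\tau+4z$. One of them differs from $\ell$ and $j$ and satisfies $|y_i|\ge\kappa c_A+\tau$. Hence $A$ is not feasible for $\widehat c_{\kappa,\tau}(y)$, which proves \eqref{eq:stable}. Taking $y=x$ shows that $\psi^{\kappa,\tau}_\ell(x)=1$.

\emph{Step 2: the conditional levels.} Let $x'=x-av_\ell$ be a point with $|x'_\ell|\le z$. Then $|a-c|\le2z$. Fix $j\in[L]$ and choose $v\in\{v_j,-v_j\}$ such that $t:=\langle v,x'\rangle\ge0$. The kernel $K_j(x',\cdot)$ is the law of
$$y=x-av_\ell+(\xi-t)v,\qquad\xi\sim\mathcal N(0,1),$$
and $|y_j|=|\xi|$. Call $\xi$ \emph{good} if $|\xi|>c$ and $y$ satisfies the premise of \eqref{eq:stable}. For good $\xi$, we have $\psi^{\kappa,\tau}_j(y)=1$. Let $I_+:=(c,c+z]$ and $I_-:=-I_+$. By \eqref{eq:tails}, each of these intervals has probability at least $(1-\eta)\Pb(c)$.

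First let $\gamma=2\rho$. For $i\notin\{\ell,j\}$, we have $|y_i-x_i|\le\rho(c+2z+|\xi-t|)$. The premise of \eqref{eq:stable} thus holds if $|\xi-t|\le c+2z$. Hence both $I_+$ and $I_-$ are good if $t\le z$, the interval $I_+$ is good if $t\le c+z$, and $(t-z,t]$ is good if $t>c+z$.

Now let $\gamma=\sqrt2$. The premise holds if $\|y-x\|\le\sqrt2\,c+4z$. If $t>c+z$, the interval $(t-z,t]$ is again good, since $\|y-x\|\le c+3z$ there. If $t\le c+z$, put $t_0:=\min\{t,c\}$, and let $s\in\{-1,1\}$ be a random sign with mean $t_0/c$. Then $sc-t_0$ has mean zero and variance $c^2-t_0^2$, so
$$\E\,\|-cv_\ell+(sc-t_0)v\|^2=2c^2-t_0^2\le2c^2.$$
Hence this norm is at most $\sqrt2\,c$ for one of the two signs $s$. For $\xi\in I_s$, we have $|(\xi-t)-(sc-t_0)|\le2z$. Together with $|a-c|\le2z$, this shows that $I_s$ is good.

\emph{Step 3: conclusion.} For both choices of $(\gamma,\omega)$, Step~2 and \eqref{eq:tails} give
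$$u_j(x')\,e(p_j(x'))\ge
\begin{cases}
2\omega(1-\eta)\Pb(c)\cdot(1-2\eta),&t\le z,\\
(1-\eta)\Pb(c)\cdot2,&z<t\le c+z,\\
(1-\eta)\Pb(t-z)\cdot\Pb(t-z)^{-1},&t>c+z.
\end{cases}$$
Thus $b(x')\ge2\omega(1-3\eta)\Pb(c)$. Under $K_\ell(x,\cdot)$, the event $|x'_\ell|\le z$ has probability at least $1-\eta$. Therefore,
$$K_\ell b(x)\ge2\omega(1-4\eta)\Pb(c)=p_\ell(x),$$
and Theorem~\ref{thm:main}(3) gives $\varphi_\ell(x)=1$. \hfill\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:price}(2)}
Choose $\nu\in(0,1/\sqrt2)$ with $\kappa'<\kappa+2\nu$. For the last claim of the theorem, take $\nu=\rho$. Let $\sigma^2:=1-2\nu^2$. Choose $g\in(0,1)$ such that
\begin{align}\label{eq:g}
\kappa'\sqrt{1+g^2}+2g<\kappa+2\nu,
\end{align}
and put $s:=g^2/8$. The problems are indexed by a number $c\to\infty$. Constants in $O(\cdot)$ do not depend on $c$.

The index set consists of $1$, $2$, a block $B$ of size $\lceil\exp(c^2/2)\rceil$, and two blocks $D_+$ and $D_-$, each of size $\lceil\exp((1+g^2)c^2/(2\sigma^2))\rceil$. Write $D:=D_+\cup D_-$. Let $X_1$, $X_2$, $(X_i)_{i\in B}$, and $(\xi_i)_{i\in D}$ be independent and standard normal, and let
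$$X_i=(\kappa+\nu)c+\nu X_1\pm\nu X_2+\sigma\xi_i\quad\text{for }i\in D_\pm.$$
This specifies a nonsingular correlation matrix and a parameter $\theta$ at which exactly the hypotheses in $D$ are false. The largest absolute correlation is $\max\{\nu,2\nu^2\}$, which equals $\nu$ if $\nu\le1/2$. A large positive value of $X_1$ moves all of $D$ away from zero, whereas a large value of $|X_2|$ moves half of $D$ towards zero.

The largest absolute value of $n$ independent standard normal variables is $\sqrt{2\log(1+n)}+O_P(1)$, uniformly in $n$. Under the global null hypothesis, $X_1$ and $X_2$ change any maximum by at most $|X_1|+|X_2|$. Hence, uniformly in $A$,
\begin{align}\label{eq:cA}
c_A=\max\Big\{\sqrt{2\log(1+|A\cap B|)},\ \sigma\sqrt{2\log(1+|A\cap D|)}\Big\}+O(1).
\end{align}
In particular, $c_{[L]}=c\sqrt{1+g^2}+O(1)$.

\emph{The first hypothesis.} Condition on values $X_1\ge c$ and $|X_2|\le1$. The conditional means in $D$ are at least $(\kappa+2\nu)c-1$. By \eqref{eq:g}, they exceed $\kappa'c_{[L]}+\tau'$ by at least $2gc$ when $c$ is large. So each $i\in D$ satisfies $|X_i|<\kappa'c_{[L]}+\tau'$ with conditional probability at most $\exp(-2g^2c^2/\sigma^2)$.

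By Markov's inequality, with conditional probability at least $1/2$, there are at most $\exp(c^2/(2\sigma^2))$ such indices. On this event, \eqref{eq:cA} gives $\widehat c^{\,+}_{\kappa',\tau'}\le c+O(1)$. Then $\varphi_1=1$ as soon as $X_1\ge c+C$, for a sufficiently large constant $C$. Consequently,
\begin{align}\label{eq:first}
\E_\theta\varphi_1\ge\tfrac12\,\Pb(c+C)\,P(|X_2|\le1)\ge\exp(-c^2/2-O(c)).
\end{align}

\emph{The second hypothesis.} We use that a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/8)$. Let $w:=\kappa c_\emptyset+\tau>0$. The set $\{i\in B:|X_i|<w\}$ is feasible for $\widehat c_{\kappa,\tau}$. Except with probability $o(\exp(-c^2))$, it contains a fixed positive fraction of $B$. By \eqref{eq:cA}, we then have $\widehat c_{\kappa,\tau}\ge(1-s)c$. So the probability that $\psi_2^{\kappa,\tau}=1$ and $|X_2|<(1-s)c$ is $o(\exp(-c^2))$.

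Now condition on values with $|X_2|\ge(1-s)c$ and $X_1^2+X_2^2\le(1+s^2)c^2$. Then $|X_1|\le\sqrt{2s}\,c$ and $|X_2|\le(1+s)c$. In one of the blocks $D_\pm$, the conditional mean is
$$\kappa c+\nu X_1+\nu(c-|X_2|),$$
which is within $2\sqrt s\,c$ of $\kappa c$. Let $A$ be the set of indices in this block with $|X_i|<\kappa c+\tau$. For $c\ge c_\emptyset$, this condition holds whenever $X_i\in(\kappa c-w,\kappa c)$. So the indices of the block belong to $A$ independently, each with conditional probability at least $\exp(-4sc^2/(2\sigma^2)-O(c))$.

By the binomial bound and \eqref{eq:cA}, except with conditional probability $o(\exp(-c^2))$,
$$c_A\ge c\sqrt{1+g^2-4s}-O(1)=c\sqrt{1+4s}-O(1)>(1+s)c.$$
These estimates are uniform in the conditioning values. Since $c_A\ge c$, the set $A$ is feasible, and thus $\widehat c_{\kappa,\tau}>|X_2|$. Altogether,
\begin{align}\label{eq:second}
\E_\theta\varphi_2\le\E_\theta\psi_2^{\kappa,\tau}\le P\big(X_1^2+X_2^2>(1+s^2)c^2\big)+o(\exp(-c^2))\le2\exp(-(1+s^2)c^2/2)
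\end{align}
for large $c$.

Finally, $\E_\theta\varphi_2>0$, because $\varphi_2=1$ whenever $p_2\le\omega\beta_*$. Since $\log L=O(c^2)$, the bounds \eqref{eq:first} and \eqref{eq:second} prove the claim. \hfill\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:drop}}
We may assume that $\T\ne\emptyset$ and $s:=\sqrt{\alpha'}+\sqrt\lambda<1$. Put $a:=s\sqrt{\alpha'}$ and choose $\zeta$ with $\FWER_\T(\zeta)=a$. For $i\in\T$, let $w_i$ be the probability that $i$ is the first index in $\T$ with $U_i\le\zeta$. Then $\sum_{i\in\T}w_i=a$, and $\FWER_A(\zeta)\ge\sum_{i\in A\cap\T}w_i$ for every nonempty $A$.

Let $Y:=\sum_{i\in\T}w_i\one\{p_i\le\lambda\}$, so that $\E_PY=a\lambda$. If $Y<a-\alpha'=\sqrt{\alpha'\lambda}$, then $\widehat A$ is nonempty and $\FWER_{\widehat A}(\zeta)\ge a-Y>\alpha'$. In this case, $\beta_{\widehat A}<\zeta$. By Markov's inequality, the FWER is at most
$$P\Big(\min_{i\in\T}p_i\le\zeta\Big)+P\big(Y\ge\sqrt{\alpha'\lambda}\big)\le a+\frac{a\lambda}{\sqrt{\alpha'\lambda}}=s^2.$$
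\hfill\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:free}}
The test $\psi^{0,\tau}$ is the test of Lemma~\ref{lem:drop} with $\lambda=2\Pb(\tau)$. It therefore controls the FWER at level $\alpha$, and Theorem~\ref{thm:main} gives the first claim.

Let $\bar c:=(\tau+4z)/(1-2\rho)$. If $c_A\ge\bar c$, then $2\rho c_A+\tau+4z\le c_A$. Hence $\widehat c^{\,+}_{2\rho,\tau+4z}\le\max\{\widehat c^{\,+}_{1,0},\bar c\}$. Since $2\Pb(\widehat c^{\,+}_{1,0})=\widehat\beta^{(2)}$, the second claim follows from Theorem~\ref{thm:price}(1). \hfill\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:asym}}
By passing to subsequences, we may assume that $C_j\theta_n$ converges for all $j$ in a set $A\supset\T$ and that $\|C_j\theta_n\|\to\infty$ for $j\notin A$. Let $m_n$ be the orthogonal projection of $\theta_n$ onto $\bigcap_{j\in A}\ker C_j$. Then $\theta_n-m_n$ converges to some $h$ with $C_\ell h=0$ for all $\ell\in\T$.

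We regard all statistics as functions of the observation and the covariance matrix. Write $f\leadsto\bar f$ if, for Lebesgue-almost every $y$,
$$f(m_n+y_n,\Sigma_n)\to\bar f(y)\quad\text{whenever }y_n\to y\text{ and }\Sigma_n\to\Sigma.$$
A superscript $A$ refers to the Gaussian problem with covariance matrix $\Sigma$ in which only the hypotheses in $A$ are tested.

We have $p_j\leadsto p_j^A$ for $j\in A$ and $p_j\leadsto0$ otherwise. Each $\FWER_B(\zeta)$ is continuous in $(\zeta,\Sigma)$. It is strictly increasing in $\zeta$, because $\min_{i\in B}p_i$ is a continuous function on $\R^d$ with range $(0,1]$. So each $\beta_B$ is continuous in $\Sigma$. It follows that $\psi_j\leadsto\psi_j^A$ for $j\in A$, where $\psi$ is the step-down test.

In the original coordinates, $K_j(x,\cdot)$ is the law of
$$x+\Sigma C_j^\top(C_j\Sigma C_j^\top)^{-1}C_j(\Sigma^{1/2}Z-x),\qquad Z\sim\mathcal N_d(0,I).$$
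This map is continuous in $(x,\Sigma)$. For $j\in A$, it commutes with translation by $m_n$. Since $K_j$ preserves $\mathcal N_d(0,\Sigma)$, a fixed Lebesgue null set has $K_j(y,\cdot)$-measure zero for almost every $y$. By dominated convergence, $f\leadsto\bar f$ therefore implies $K_jf\leadsto K_j\bar f$ for bounded $f$ and $j\in A$.

In particular, $u_j\leadsto u_j^A$ for $j\in A$. For $j\notin A$, we have $u_je(p_j)\ge(\alpha/L)e(p_j)\leadsto\infty$. Hence $b\leadsto b^A$ and $K_\ell b\leadsto K_\ell b^A$ for $\ell\in A$. Dominated convergence also gives $G_\ell\leadsto G_\ell^A$, since $p_\ell^A$ has no atoms under $K_\ell(y,\cdot)$.

In the proof of Theorem~\ref{thm:main}, continuity of $g$ implies $K(\psi_\ell=1,\ g(p_\ell)=a)=0$ for every constant $a$. Thus $\{\psi_\ell^A=1,\ G_\ell^A=K_\ell b^A\}$ is a Lebesgue null set, and $\varphi_\ell\leadsto\varphi_\ell^A$ for all $\ell\in A$.

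By Slutsky's theorem, $(X_n-m_n,\widehat\Sigma_n)\xrightarrow{d}(Y,\Sigma)$ with $Y\sim\mathcal N_d(h,\Sigma)$. Skorokhod's representation theorem now gives
$$(\varphi_{\ell,n})_{\ell\in\T}\xrightarrow{d}(\varphi^A_\ell(Y))_{\ell\in\T}.$$
By Theorem~\ref{thm:main}, the test $\varphi^A$ is balanced, controls the FWER, and rejects whenever $p_\ell^A\le(1-\eps)\beta_A$. This proves all claims, the last one with $A=\T$. \hfill\qed

\end{document}
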